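# Bootstrap prediction in singular models

Claude

*Autonomous unpublished manuscript*

In regular, correctly specified models, bagging the maximum likelihood estimator improves the Kullback–Leibler risk only at order $N^{-2}$, and the parametric and nonparametric bootstraps agree to that order. We show that both statements fail in singular models. For correctly specified, compactly parametrized models in Watanabe's standard form, we obtain the order $N^{-1}$ risks of both bootstrap predictive distributions. At a fixed true distribution, the risk coefficient of the plug-in distribution is the *mean* of the limiting log-likelihood ratio, whereas that of the nonparametric bootstrap is at most its *variance*. Bagging strictly improves the coefficient if the tangent cone is symmetric and nonlinear, and strictly worsens it if the cone is convex polyhedral and nonlinear. We then study two Gaussian regression models of fixed rank or width, letting the dimension grow after $N$. In square reduced rank regression, bagging removes the leading-order cost of the redundant rank, while the parametric bootstrap and Bayesian prediction with a smooth positive prior do not. In a one-hidden-layer network with a linear term, an error-function-type activation and an affine true function, bagging removes the leading-order cost of the hidden units.

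*Keywords:* asymptotic theory; bagging; bootstrap predictive distribution; Kullback–Leibler divergence; singular model; superconcentration

## 1. Introduction

Let $x^N=\{x_1,\dots,x_N\}$ be an independent sample from a member $p_\omega$ of a statistical model. A predictive distribution $q$ is a density for the next observation, computed from $x^N$. Its risk is

$$R_N(q)=\mathrm E\,D(p_\omega\|q),\qquad D(p\|q)=\int p\log\frac pq .$$

The simplest choice is the estimative, or plug-in, distribution $p_{\hat\omega}$, where $\hat\omega$ is the maximum likelihood estimator (MLE).

Harris (1989) averaged the estimative distribution over parametric bootstrap samples, and Fushiki *et al.* (2004) related this average to Bayesian prediction. Fushiki *et al.* (2005) analysed its nonparametric counterpart, which is the bagging of Breiman (1996) applied to densities. For regular models they found that both averages improve on $p_{\hat\omega}$ by the same amount, of order $N^{-2}$. Bagging likewise has only higher-order effects on smooth statistics (Buja and Stuetzle 2006; Friedman and Hall 2007), although first-order effects on predictive risk arise under misspecification (Fushiki 2005).

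Many of the models for which ensembles are used are not regular. A neural network or a low-rank model that is larger than necessary is *singular*: the true parameter is not identifiable and the Fisher information degenerates. The MLE is then described by a tangent cone instead of a tangent space (Chernoff 1954; Dacunha-Castelle and Gassiat 1997; Fukumizu 2003; Liu and Shao 2003). Its risk can be much larger than that of Bayesian prediction already at order $N^{-1}$ (Amari *et al.* 2006; Watanabe 2009). Singular models are therefore where it matters most whether the bootstrap can do the work of a posterior distribution.

We determine the first-order risks of both bootstrap predictive distributions for correctly specified models in the standard form of Section 2. Let $\Lambda$ be the limit in law of the maximized log-likelihood ratio at a fixed true distribution, and let $p^*$ be the nonparametric bootstrap predictive distribution. We prove that

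$$\lim_{N\to\infty}NR_N(p_{\hat\omega})=\mathrm E\Lambda,\qquad \lim_{N\to\infty}NR_N(p^*)\le\operatorname{Var}\Lambda .$$

The first relation is known (Watanabe 2009). In a regular model $2\Lambda$ is chi-squared, and the two right-hand sides coincide. In a singular model they can be far apart.

Reduced rank regression shows the size of the effect. Suppose that a $d\times d$ coefficient matrix of rank $k_0$ is fitted with rank at most $k>k_0$, and that the inputs and errors are standard normal. The MLE that knows $k_0$ has $\lim 2NR_N=m_0=k_0(2d-k_0)$. For fixed $k,k_0$ and large $d$, each method below has $\lim_N2NR_N=m_0+c\,(k-k_0)d+o(d)$, with the following constants.

| Predictive distribution | $c$ |
|---|---|
| Estimative | $4$ |
| Parametric bootstrap | $225/64$ |
| Bayesian, with a smooth positive prior on the factors | $1$ |
| Nonparametric bootstrap | $0$ |

The Bayesian value is due to Aoyagi and Watanabe (2005), and the estimative value follows from classical random matrix theory. The two bootstrap values are proved here.

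That bagging acts as Gaussian smoothing in a limit experiment was shown for thresholding and stumps by Bühlmann and Yu (2002). The idea was used for variable selection by Hirano and Wright (2017) and for weak identification by Andrews and Mikusheva (2022). Koriyama *et al.* (2024) give exact risks for subagged convex estimators in proportional asymptotics. To our knowledge, neither the general comparison in Theorem 4 nor the removal of the cost of redundant parameters in Theorems 5 and 7 has been obtained before.

Section 2 defines the predictive distributions and the class of models. Section 3 derives the limiting risks, and Section 4 compares them. Section 5 treats reduced rank regression and neural networks, and Section 6 discusses the scope of the results.

## 2. Bootstrap predictive distributions in singular models

Ties in the MLE are broken by a measurable rule that depends only on the likelihood ratio function.

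**Definition.** *Let $\hat\omega^*$ and $\hat\omega^\dagger$ be the MLEs computed from $N$ independent draws from the empirical distribution and from $p_{\hat\omega}$, respectively. The nonparametric and parametric bootstrap predictive distributions are*

$$p^*=\mathrm E(p_{\hat\omega^*}\mid x^N),\qquad p^\dagger=\mathrm E(p_{\hat\omega^\dagger}\mid x^N).$$

*The average of $p_{\hat\omega^*}$ over $T$ independent resamples is denoted by $p_T^*$.*

These densities do not depend on the parametrization, so we may choose a convenient one. Fix a member $p_0$ of the model. Write $P$ and $P_\omega$ for expectation under $p_0$ and $p_\omega$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p_0)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption (standard form).** *The densities have a common support and can be parametrized by a finite disjoint union $\Omega$ of compact cubes so that*

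$$\ell_\omega:=\log\frac{p_\omega}{p_0}=r(\omega)a_\omega,\qquad D(p_0\|p_\omega)=\frac{r(\omega)^2}{2}. \tag{1}$$

*The function $r\ge0$ is continuous, and is positive on a dense set. There is a function $M(x)\ge1$ such that $|a_\omega|\le M$, $|a_\omega-a_{\omega'}|\le M|\omega-\omega'|$ within each cube, and $\sup_\omega P_\omega M^q<\infty$ for every $q$.*

Put $\Omega_0=\{r=0\}$. The *tangent cone* at $p_0$ is

$$\mathcal C=\{s\,a_\omega:s\ge0,\ \omega\in\Omega_0\}.$$

Analytic models are brought into the form (1) by resolution of singularities (Watanabe 2009, Chapters 2 and 6). We recall the statement needed for our examples. Let $\Gamma$ be a product of closed Euclidean balls. Let $F$ be an analytic map, not identically zero on $\Gamma$, from a neighbourhood of $\Gamma$ into a Banach space $\mathcal B$ that is continuously embedded in an $L^2$ space. Hironaka's theorem gives an analytic map $\pi$ from a finite union $\Omega$ of unit cubes onto $\Gamma$ with the following property: near each cube, $\|F\circ\pi\|_{L^2}^2$ is a monomial $\omega^{2\alpha}$ times a positive analytic function. The Taylor series of $F\circ\pi$ is then divisible by $\omega^\alpha$, so

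$$F(\pi(\omega))=\omega^\alpha\tilde F_\omega, \tag{2}$$

where $\tilde F$ is analytic in $\mathcal B$ and nowhere zero.

Consider a regression model $y=f_\gamma(z)+\varepsilon$, $\gamma\in\Gamma$, where $z$ and $\varepsilon$ are independent standard normal vectors. Suppose that $F(\gamma)=f_\gamma-f_0$ is analytic for each of the norms

$$\sup_z e^{-\delta|z|^2}\{|F(z)|+|\nabla F(z)|\},\qquad 0<\delta<1/4. \tag{3}$$

Then the Assumption holds with

$$r=\omega^\alpha\|\tilde F_\omega\|,\qquad a_\omega=\frac{\tilde F_\omega\cdot(y-f_0)-\omega^\alpha|\tilde F_\omega|^2/2}{\|\tilde F_\omega\|}.$$

The isometry $F\mapsto F\cdot(y-f_0)$ identifies $\mathcal C$ with the set of $L^2$ limits of $t_n(f_{\gamma_n}-f_0)$, $t_n\to\infty$.

## 3. An asymptotic representation of the risks

### 3.1. The divergence of a mixture

The following bound holds for an arbitrary mixing distribution, so it applies directly to $p^*$ and $p^\dagger$.

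**Lemma 1.** *Let $\omega'\in\Omega$, let $\mu$ be a probability measure on $\Omega$, and put $\epsilon^3=r(\omega')^3+\int r^3\,\mathrm d\mu$. Then*

$$\left|2D\Big(p_{\omega'}\Big\|\int p_\omega\,\mathrm d\mu\Big)-\Big\|\int\ell_\omega\,\mathrm d\mu-\ell_{\omega'}\Big\|^2\right|\le C\epsilon^{9/4}.$$

**Proof.** Put $L=\log\int e^{\ell_\omega}\mathrm d\mu$, $\bar L=\int\ell_\omega\,\mathrm d\mu$, $L'=\ell_{\omega'}$ and $K=\max(L,L',0)$. We have $L\ge\bar L\ge-\epsilon M$ and $L'\ge-\epsilon M$. Thus $|L|$ and $|L'|$ are at most $K+\epsilon M$.

Since $t(\log_+t)^3$ is convex,

$$P(L_+^3e^L)\le\int P_\omega|\ell_\omega|^3\,\mathrm d\mu\le C\epsilon^3,$$

and the same bound holds for $L'$. Using also $e^K\le1+e^L+e^{L'}$, we obtain

$$P\{(K+\epsilon M)^3e^K\}\le C\epsilon^3. \tag{4}$$

The divergence equals

$$P\{e^L-e^{L'}-e^{L'}(L-L')\}=\tfrac12P\{(L-L')^2e^\vartheta\}$$

for some $\vartheta$ between $L$ and $L'$. Since $|e^\vartheta-1|\le(K+\epsilon M)e^K$, it follows from (4) that twice the divergence is $\|L-L'\|^2+O(\epsilon^3)$.

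It remains to replace $L$ by $\bar L$. The function $L-\bar L$ is nonnegative, and its mean is at most $-P\bar L\le\epsilon^2/2$. Its third moment is $O(\epsilon^3)$ by (4). The Cauchy–Schwarz inequality gives $\|L-\bar L\|^2\le C\epsilon^{5/2}$. The result follows because $\|\bar L-L'\|\le C\epsilon$ and $\epsilon$ is bounded. □

Take $\omega'\in\Omega_0$ and let $\mu$ be a point mass. Lemma 1 and the density of $\{r>0\}$ then show that $\|a_\omega\|=1$ on $\Omega_0$. Similarly, (1) gives $Pa_\omega=-r(\omega)/2$ on all of $\Omega$. In particular, $\mathcal C$ is a closed cone of centred functions whose unit vectors form a compact set.

### 3.2. The maximum likelihood estimator

Let $Z$ be an isonormal process on $L^2(p_0)$, that is, a centred Gaussian process with $\mathrm EZ(u)Z(v)=\langle u,v\rangle$. Since $\omega\mapsto a_\omega$ is Lipschitz, $Z$ has a version that is continuous on $\{a_\omega-Pa_\omega:\omega\in\Omega\}$. We identify $h\in L^2(p_0)$ with the functional $\langle h,\cdot\rangle$.

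For $\zeta=h+tZ$ with $t>0$, define

$$\Lambda(\zeta)=\max_{v\in\mathcal C}\{\zeta(v)-\tfrac12\|v\|^2\},$$

and let $\Pi(\zeta)$ be the maximizer. In finite dimensions, $\Pi$ is the nearest-point projection onto $\mathcal C$.

The maximizer is almost surely unique. Indeed, for each member $e$ of an orthonormal basis, every maximizer $v$ makes $\langle v,e\rangle$ a subgradient at zero of the convex function $s\mapsto\Lambda(\zeta+se)$. By Fubini's theorem, this function is almost surely differentiable at zero. The same argument shows that $\Pi$ is the gradient of $\Lambda$. Because $\mathcal C$ is a cone, $\Pi$ is positively homogeneous and $\Lambda=\|\Pi\|^2/2$.

For a distribution $Q$, put $\zeta_Q(\omega)=\sqrt N(Q-P)a_\omega$. Put also $s_N(\omega)=\sqrt N r(\omega)$. By (1),

$$NQ\ell_\omega=s_N(\omega)\zeta_Q(\omega)-\tfrac12s_N(\omega)^2. \tag{5}$$

When $Q$ is an empirical distribution, the MLE maximizes (5).

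**Lemma 2.** *Let $\zeta_N$ be continuous functions on $\Omega$, and let $\omega_N$ maximize $s_N\zeta_N-s_N^2/2$. Then $s_N(\omega_N)\le2\|\zeta_N\|_\infty$. Suppose that $\zeta_N$ converges uniformly to a function that equals $\zeta(a_\omega)$ on $\Omega_0$, and that $\Pi(\zeta)$ is unique. Then $\sqrt N\ell_{\omega_N}\to\Pi(\zeta)$ in $L^2(p_0)$, and the maximum tends to $\Lambda(\zeta)$.*

**Proof.** The maximum is nonnegative, which gives the bound. Every subsequence therefore has a further subsequence along which $\omega_N\to\omega\in\Omega_0$ and $s_N(\omega_N)\to s$. Along it, $\sqrt N\ell_{\omega_N}\to sa_\omega$.

Take any $\omega'\in\Omega_0$ and $s'\ge0$. By the density of $\{r>0\}$ and the intermediate value theorem, there are $\omega_N'\to\omega'$ with $s_N(\omega_N')\to s'$. Comparing the values at $\omega_N$ and $\omega_N'$ gives

$$s\zeta(a_\omega)-s^2/2\ge s'\zeta(a_{\omega'})-s'^2/2.$$

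Hence $sa_\omega=\Pi(\zeta)$. □

### 3.3. The limiting risks

**Theorem 3.** *Let the Assumption hold. Suppose that the data come from $p_{\omega_N}$, where $\sqrt N\ell_{\omega_N}\to h\in\mathcal C$ in $L^2(p_0)$. Let $Z'$ be an independent copy of $Z$. Then*

$$\begin{aligned}
2NR_N(p_{\hat\omega})&\to A(h)=\mathrm E\|\Pi(h+Z)-h\|^2,\\
2NR_N(p^*)&\to B(h)=\mathrm E\big\|\mathrm E\{\Pi(h+Z+Z')\mid Z\}-h\big\|^2,\\
2NR_N(p^\dagger)&\to B^\dagger(h)=\mathrm E\big\|\mathrm E\{\Pi(\Pi(h+Z)+Z')\mid Z\}-h\big\|^2 .
\end{aligned}$$

*For fixed $T$,*

$$2NR_N(p_T^*)\to\Big(1-\frac1T\Big)B(h)+\frac2TA(h/\sqrt2). \tag{6}$$

**Proof.** Since $\|a_\omega\|$ is continuous and nowhere zero, $s_N(\omega_N)$ is bounded. The inequality $|e^t-1-t|\le t^2(1+e^t)/2$ shows that, uniformly over functions $g$ with $|g|\le M^2$,

$$\sqrt N(P_\omega-P)g=\langle\sqrt N\ell_\omega,g\rangle+O\{s_N(\omega)r(\omega)\}. \tag{7}$$

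In particular, $\|\zeta_{P_\omega}\|_\infty\le Cs_N(\omega)$.

Let $\hat P$ be the empirical distribution, and let $Q$ be either $\hat P$ or $P_{\hat\omega}$. Let $\hat P_1,\hat P_2$ be the empirical distributions of two independent resamples from $Q$, and let $\hat\omega_1,\hat\omega_2$ be their MLEs. Put

$$G_0=\zeta_{\hat P}-\zeta_{P_{\omega_N}},\qquad G_t=\zeta_{\hat P_t}-\zeta_Q\quad(t=1,2).$$

Apply the Marcinkiewicz–Zygmund inequality, conditionally on $x^N$ when $t=1,2$. For every $q\ge2$, within each cube,

$$\mathrm E|G_t(\omega)|^q\le C_q,\qquad \mathrm E|G_t(\omega)-G_t(\omega')|^q\le C_q|\omega-\omega'|^q .$$

By Kolmogorov's criterion, the $G_t$ are tight as continuous processes and all moments of $\|G_t\|_\infty$ are bounded. Lemma 2 and (7) now bound all moments of $s_N(\hat\omega)$, then those of $\|\zeta_Q\|_\infty$, and then those of $s_N(\hat\omega_t)$.

By (7) and Chebyshev's inequality, the covariances of the $a_\omega$ under $P_{\omega_N}$ and under $Q$ converge in probability to those under $P$. Also, $QM^3$ is bounded in probability. Lyapunov's theorem, applied conditionally for $t=1,2$, shows that $(G_0,G_1,G_2)$ converges in law to three independent copies of $\omega\mapsto Z(a_\omega-Pa_\omega)$. Denote the underlying isonormal processes by $Z,Z_1,Z_2$.

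Lemma 2, (7) and the extended continuous mapping theorem show that $\sqrt N\ell_{\hat\omega}$ converges in law to $\Pi(h+Z)$. Jointly, $v_t=\sqrt N\ell_{\hat\omega_t}$ converges to $\Pi(h+Z+Z_t)$ if $Q=\hat P$, and to $\Pi(\Pi(h+Z)+Z_t)$ if $Q=P_{\hat\omega}$. The moment bounds give convergence of second moments.

Finally, apply Lemma 1 with $\mu$ equal to the conditional law of $\hat\omega_1$. Since $\mathrm E\epsilon^3=O(N^{-3/2})$, the risk multiplied by $2N$ is

$$\mathrm E\|\mathrm E(v_1\mid x^N)-h\|^2+o(1)=\mathrm E\langle v_1-h,v_2-h\rangle+o(1).$$

This converges to $B(h)$ or $B^\dagger(h)$, according to the choice of $Q$. Taking $\mu$ to be the point mass at $\hat\omega$ gives $A(h)$. Taking $\mu$ uniform on $T$ replicates gives (6), because $\mathrm E\|\Pi(h+Z+Z')-h\|^2=2A(h/\sqrt2)$. □

At a regular interior point, $\mathcal C$ is a linear space and $A$, $B$ and $B^\dagger$ all equal its dimension. This is why the comparison of Fushiki *et al.* (2005) takes place at order $N^{-2}$.

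## 4. Risk evaluation

In this section the true distribution is $p_0$. We write $A=A(0)$, $B=B(0)$ and $\Lambda=\Lambda(Z)$. By Lemma 2, $\Lambda$ is the limit in law of $\max_\omega\sum_i\ell_\omega(x_i)$, and $A=2\mathrm E\Lambda$.

**Theorem 4.** *Let the Assumption hold.*

*(a) We have*

$$2A\exp\Big(-\frac{A}{\operatorname{Var}\Lambda}\Big)\le B\le2\operatorname{Var}\Lambda .$$

*The upper bound is strict unless $\mathcal C$ is a linear space. In particular, along any sequence of models, $B/A\to0$ if and only if $\operatorname{Var}\Lambda/\mathrm E\Lambda\to0$.*

*(b) If $\mathcal C=-\mathcal C$ and $\mathcal C$ is not a linear space, then $B<A$. In this case $p_T^*$ has a smaller first-order risk than $p_{\hat\omega}$ if and only if*

$$T>2+\frac B{A-B}.$$

*(c) If $\mathcal C$ is a convex polyhedral cone that is not a linear space, then $B>A$.*

**Proof.** Expand $\Pi(Z)=\sum_{j\ge0}\Pi_j$ in Hermite polynomials of degree $j$ in $Z$, and put $\pi_j=\mathrm E\|\Pi_j\|^2$. We use two standard facts (Nualart 2006, Chapter 1). First, if $X$ and $X_\rho$ are isonormal with correlation $\rho$, then

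$$\mathrm E\langle\Pi(X),\Pi(X_\rho)\rangle=\sum_j\rho^j\pi_j.$$

Second, taking the gradient maps a component of degree $j+1$ to one of degree $j$ and multiplies its squared norm by $j+1$.

Now $B=\mathrm E\langle\Pi(Z+Z_1),\Pi(Z+Z_2)\rangle$, and the processes $(Z+Z_t)/\sqrt2$ have correlation $1/2$. Since $\Pi$ is homogeneous and is the gradient of $\Lambda$,

$$A=\sum_j\pi_j,\qquad B=\sum_j2^{1-j}\pi_j,\qquad \operatorname{Var}\Lambda=\sum_j\frac{\pi_j}{j+1}. \tag{8}$$

We claim that $\mathcal C$ is linear if $\pi_j=0$ for all $j\ge2$. In that case $\Pi(Z)$ is Gaussian, so its support is a closed affine subspace $V\subset\mathcal C$. Let $v\in\mathcal C$. By the Cameron–Martin theorem, $\Pi(tv+Z)\in V$ almost surely. Moreover, $\Pi(tv+Z)/t=\Pi(v+Z/t)\to v$ as $t\to\infty$. Thus $\mathcal C$ lies in the linear space $V_0$ parallel to $V$. From $V\subset\mathcal C\subset V_0$ we obtain $\mathcal C=V_0$.

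(a) We have $2^{-j}\le1/(j+1)$, with strict inequality for $j\ge2$. This gives the upper bound and its strictness.

For the lower bound, put $\phi(\rho)=\sum_j\rho^j\pi_j/A$. Jensen's inequality gives

$$\phi(\rho^\theta)\le\phi(\rho)^\theta,\qquad 0\le\theta\le1. \tag{9}$$

Since $\rho\le2^{-(1-\rho)}$ on $[0,1]$, we have $\phi(\rho)\le\phi(1/2)^{1-\rho}$. Hence

$$\frac{\operatorname{Var}\Lambda}A=\int_0^1\phi(\rho)\,\mathrm d\rho\le\frac1{\log(2A/B)},$$

which is the lower bound.

(b) The map $\Pi$ is odd, so $\pi_j=0$ for even $j$. Therefore $A-B=\sum_{j\ge3}(1-2^{1-j})\pi_j>0$. The condition on $T$ follows from (6).

(c) On the finite-dimensional span of $\mathcal C$, the map $\Pi$ is Lipschitz and its derivative is almost everywhere an orthogonal projection. Gaussian integration by parts gives

$$\sum_jj\pi_j=\mathrm E\|\nabla\Pi\|_{\mathrm F}^2=\mathrm E\operatorname{div}\Pi=\mathrm E\langle Z,\Pi(Z)\rangle=A .$$

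Consequently,

$$B-A=\sum_j\{2^{1-j}-1-(1-j)\log2\}\pi_j .$$

The expression in braces is positive for every $j\ne1$. □

The equivalence in (a) is a statistical form of Chatterjee's (2014) equivalence between superconcentration and chaos. Formula (8) shows the mechanism. Bagging doubles the squared bias of the MLE, leaves its linear part unchanged, and damps its nonlinear parts geometrically.

## 5. Examples

In both examples $N\to\infty$ first. We then evaluate the limits of Theorem 3 as the input dimension $d$ grows.

### 5.1. Reduced rank regression

Let $y=\Theta z+\varepsilon$, with $z$ and $\varepsilon$ independent $N(0,I_d)$. Here $\Theta=UV^\top$, where $U$ and $V$ are $d\times k$ matrices with entries in $[-L,L]$. Let $p_0$ correspond to a matrix $\Theta_0$ of rank $k_0<k$ with $\|\Theta_0\|_{\rm op}<L^2$. Put

$$\kappa=k-k_0,\qquad n=d-k_0,\qquad m_0=k_0(2d-k_0).$$

The Assumption holds by Section 2. Near $\Theta_0$, the model consists of all matrices of rank at most $k$. Its tangent cone is the orthogonal sum of a linear space of dimension $m_0$ and the matrices of rank at most $\kappa$ in a complementary $n\times n$ block (Schneider and Uschmajew 2015). This cone is symmetric, so Theorem 4(b) applies whenever $k<d$.

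**Theorem 5.** *Fix $k_0<k$ and $\theta_1\ge\dots\ge\theta_\kappa\ge0$. Let $h\in\mathcal C$ have singular values $\sqrt n\,\theta_1,\dots,\sqrt n\,\theta_\kappa$ in the complementary block. As $d\to\infty$,*

$$A(h)=m_0+d\sum_i\mathcal L(\theta_i)+o(d),\qquad B(h)=m_0+d\sum_i\mathcal L^*(\theta_i)+o(d),$$

*where*

$$\mathcal L(\theta)=\begin{cases}4+\theta^2,&\theta\le1,\\2+3\theta^{-2},&\theta>1,\end{cases}\qquad
\mathcal L^*(\theta)=\begin{cases}\theta^2,&\theta\le\sqrt2,\\[2pt]\mathcal L(\theta)-\dfrac{3(4\theta^2-7)}{\theta^2(\theta^2-1)^2},&\theta>\sqrt2.\end{cases}$$

*Thus $\mathcal L^*(\theta)<\mathcal L(\theta)$ for every $\theta\ge0$. At $h=0$,*

$$A=m_0+4\kappa d+o(d),\qquad B^\dagger=m_0+\tfrac{225}{64}\kappa d+o(d),\qquad B=m_0+o(d).$$

**Proof.** The linear summand contributes $m_0$ to each risk. We work in the complementary block and divide all matrices by $\sqrt n$. The signal $S$ then has singular values $\theta_i$, and $Z,Z'$ become matrices $W,W'$ with independent $N(0,1/n)$ entries. The map $\Pi$ is the singular value decomposition truncated at rank $\kappa$, and $\Lambda=\frac12\sum_{i\le\kappa}\sigma_i^2$.

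We use the following result (Benaych-Georges and Nadakuditi 2012). Put $\tau(\theta)=\theta+1/\theta$ for $\theta>1$, and $\tau(\theta)=2$ otherwise. If $S$ has fixed rank, then $\sigma_i(S+W)\to\tau(\theta_i)$ almost surely for every fixed $i$, where $\theta_i=0$ beyond the rank. The empirical distribution of the singular values tends to the quarter-circle law on $[0,2]$. All moments of $\|W\|_{\rm op}$ are bounded, so the limits below may be integrated.

Define

$$F(\theta)=\tau(\theta/\sqrt2)^2,\qquad \Phi(Y)=\mathrm E\Lambda(Y+W'),\qquad m(Y)=\nabla\Phi(Y)=\mathrm E\Pi(Y+W').$$

The function $F$ is continuously differentiable, with $F'(\theta)=(\theta-4\theta^{-3})_+$. We must evaluate $\mathrm E\|m(S+W)-S\|^2$.

*The cross term.* The convex functions $t\mapsto\mathrm E\Lambda(tS+W+W')$ converge to $\sum_iF(t\theta_i)$ for $t>0$. Their derivatives at $t=1$ therefore converge:

$$\mathrm E\langle m(S+W),S\rangle\to\sum_i\theta_iF'(\theta_i). \tag{10}$$

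*The squared norm.* Let $y_1\ge y_2\ge\cdots\ge2$, with $y_i=2$ for all but finitely many $i$. Say that a sequence $Y_n$ has profile $(y_i)$ if $\sigma_i(Y_n)\to y_i$ for each fixed $i$ and its singular value distribution tends to the quarter-circle law.

That law has a continuous quantile function with endpoints $0$ and $2$. Hence two sequences with the same profile satisfy $\max_i|\sigma_i(Y_n)-\sigma_i(Y_n')|\to0$. The function $\Phi$ is orthogonally invariant. It is also Lipschitz for the operator norm on bounded sets, uniformly in $n$. It follows that $\Phi(Y_n)-\Phi(Y_n')\to0$.

Every profile is realized by $S'+W$ for some $S'$ of fixed rank, with singular values $\theta_i'$. In that case $\Lambda(S'+W+W')$, and hence $\Phi(S'+W)$, converges in mean to $\sum_{i\le\kappa}F(\theta'_i)$. Consequently, every sequence with profile $(y_i)$ satisfies

$$\Phi(Y_n)\to\sum_{i\le\kappa}G(y_i),\qquad\text{where } G(\tau(\theta))=F(\theta). \tag{11}$$

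The function $G$ is nondecreasing and continuously differentiable on $[2,\infty)$, and it is constant near $2$.

Since $\Phi$ is convex and orthogonally invariant, $Y=\sum_i\sigma_iu_iv_i^\top$ implies $m(Y)=\sum_im_iu_iv_i^\top$ with $m_1\ge m_2\ge\cdots\ge0$ (Lewis 1995). By convexity, for all $t$,

$$t\,m_i\le\Phi(Y+tu_iv_i^\top)-\Phi(Y). \tag{12}$$

Take $Y=S+W$, whose profile is $y_i=\tau(\theta_i)$, and let $i\le\kappa+1$. By (11), the right-hand side of (12) tends to $G(y_i+t)-G(y_i)$ for small $t>0$. The same holds for small $t<0$ if $y_i>2$. If $y_i=2$, we use $m_i\ge0=G'(2)$ instead. In both cases $m_i\to G'(y_i)$, and in particular $m_{\kappa+1}\to0$.

Because $m(Y)$ is an average of matrices of rank at most $\kappa$, its nuclear norm is at most $\kappa(\|Y\|_{\rm op}+\mathrm E\|W'\|_{\rm op})$. Hence

$$\sum_{i>\kappa}m_i^2\le m_{\kappa+1}\sum_im_i\to0.$$

Together with (10), this shows that the $i$th signal contributes

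$$G'(\tau(\theta_i))^2-2\theta_iF'(\theta_i)+\theta_i^2.$$

This equals $\theta^2$ for $\theta\le\sqrt2$. For $\theta>\sqrt2$ it equals

$$\Big(\frac{\theta-4\theta^{-3}}{1-\theta^{-2}}\Big)^2-\theta^2+8\theta^{-2}=\mathcal L^*(\theta).$$

*The other two predictors.* The argument for (10), with $\tau^2/2$ in place of $F$, shows that each signal contributes $\tau^2-2\theta\tau\tau'+\theta^2=\mathcal L(\theta)$ to the estimative risk.

For the parametric bootstrap at $h=0$, we need $\|m(Y)\|^2$ at $Y=\Pi(W)$. This matrix has $\kappa$ singular values tending to $2$, and the others are zero. For $i>\kappa$ we have $m_i=0$, since $\Phi$ is even in each singular value. For $i\le\kappa$ and small $t$, the right-hand side of (12) tends to $\{\tau(2+t)^2-\tau(2)^2\}/2$. Thus $m_i\to\tau(2)\tau'(2)=15/8$. □

The function $\mathcal L$ is the known loss of the truncated singular value decomposition (Gavish and Donoho 2014). The proof shows that bagging turns truncation into singular value shrinkage. Josse and Wager (2016) obtain a different shrinker from a bootstrap-based autoencoding criterion.

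For a smooth positive prior on $(U,V)$, the Bayesian predictive distribution has $NR_N\to\lambda$ at $p_0$ (Watanabe 2009). The formula of Aoyagi and Watanabe (2005) gives

$$2\lambda=(k+k_0)d+O(1)=m_0+\kappa d+O(1).$$

This completes the table in Section 1. By (6), any fixed $T>8+2k_0/\kappa$ makes the first-order risk of $p_T^*$ at $p_0$ smaller than this Bayesian risk for all large $d$.

### 5.2. Neural networks

For a nonlinear network there is no spectral decomposition to work with. We show instead that the overfitted parts of two bootstrap fits are nearly orthogonal.

For mixed $p$-spin models, this property is known as disorder chaos (Chen *et al.* 2018; Eldan 2020). We use Eldan's idea of conditioning on the maximizer and applying Hargé's inequality. His argument also relies on the Parisi formula. We replace that step by a second-moment calculation of the kind used for spiked tensors by Montanari *et al.* (2015).

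Hargé's (2004) inequality is the following. Suppose that a random vector $X$ has a log-concave density with respect to the law of a standard normal vector $Z$. Then $\mathrm Ef(X)\le\mathrm Ef(Z+\mathrm EX)$ for every convex $f$.

**Lemma 6.** *Let $\mathcal F$ be a compact set of unit vectors in $L^2(N(0,I_k))$ that are orthogonal to the affine functions. Suppose that $\sup_{f\in\mathcal F}\|\nabla f\|<\infty$ and that $\mathcal F$ has $\epsilon$-nets of size $(C/\epsilon)^C$ for $0<\epsilon<1$. Let*

$$\mathcal U=\{z\mapsto f(Vz):f\in\mathcal F,\ V\in\mathbb R^{k\times d},\ VV^\top=I_k\}.$$

*Let $w(Z)$ be the maximum of $Z$ over $\mathcal U$, and let $u(Z)$ be the maximizer. For all large $d$,*

$$\mathrm Ew(Z)\le C\sqrt d,\qquad \mathrm E\langle u(X),u(X_{1/2})\rangle\le d^{-c/\log\log d},$$

*where $X$ and $X_{1/2}$ are isonormal with correlation $1/2$. The constants depend only on $k$ and $\mathcal F$.*

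**Proof.** Regard the members of $\mathcal F$ as functions of $z_1,\dots,z_k$. They are fixed by the subgroup $O(d-k)$ of $O(d)$, and $\mathcal U=\{gf:g\in O(d),\ f\in\mathcal F\}$. The maximizer is almost surely unique, as in Section 3.2.

Put $J=\lfloor d^{1/(k+1)}\rfloor$, and let $H_J$ be the orthogonal projection onto the Hermite polynomials in $z$ of degrees $2,\dots,J$. Let $\mathcal E$ be the part of its range that is fixed by $O(d-k)$. The members of $\mathcal E$ are polynomials in $z_1,\dots,z_k$ and $|z|^2$, so $\dim\mathcal E\le(J+1)^{k+1}\le Cd$. Define

$$w_J(Z)=\max_{u\in\mathcal U}Z(H_Ju),\qquad \psi(e)=\mathrm Ew_J(Z+e),$$

$$S(Z)=\max\{Z(ge):g\in O(d),\ e\in\mathcal E,\ \|e\|\le1\}.$$

These three functions are convex, $1$-Lipschitz and $O(d)$-invariant. By Jensen's inequality, $\psi(0)\le\mathrm Ew$.

*Step 1: entropy bounds.* On Hermite degree $j$, a matrix $g$ acts as $g^{\otimes j}$. Hence

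$$\|gf-g'f\|^2\le2\|g-g'\|_{\rm op}\|\nabla f\|^2.$$

Two orthonormal $k$-frames at distance $\epsilon$ differ by a product of $k$ plane rotations that is within $C\epsilon$ of the identity. Therefore $O(d)/O(d-k)$ has $\epsilon$-nets of size $(C/\epsilon)^{kd}$.

It follows that $\mathcal U$ has $\epsilon$-nets of size $(C/\epsilon)^{Cd}$. The index set of $S$ has $\epsilon$-nets of size $(CJ/\epsilon)^{Cd}$. Also, $\|u-H_Ju\|\le CJ^{-1/2}$ on $\mathcal U$. Dudley's entropy bound gives

$$\mathrm Ew\le C\sqrt d,\qquad \mathrm ES\le C\sqrt{d\log d},\qquad \delta_J:=\mathrm E\sup_{u\in\mathcal U}|Z(u-H_Ju)|\le C\sqrt{\frac{d\log J}J}. \tag{13}$$

The last bound remains valid with any integer $n\ge2$ in place of $J$.

*Step 2: a weak signal hardly changes the maximum.* Put $s=\sqrt d/(2k)$. We claim that

$$\psi(ge)\le\mathrm Ew+C\sqrt J+(\|e\|-s)_+,\qquad e\in\mathcal E,\ g\in O(d). \tag{14}$$

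By invariance and the Lipschitz property, we may assume that $g=I$ and $\|e\|\le s$. Write $e=e_0+e_1$, where $e_0$ is the conditional expectation of $e$ given $z_1,\dots,z_k$.

Let $u\in\mathcal U$. After applying an element of $O(d-k)$, which fixes $e_1$, we may assume that $u$ depends only on $z_1,\dots,z_{2k}$. Then $\langle e_1,u\rangle$ involves only those Hermite monomials of $e$ that contain one of $z_{k+1},\dots,z_{2k}$. Each monomial contains at most $J$ variables, and $e$ is symmetric in its last $d-k$ variables. Thus

$$|\langle e_1,u\rangle|\le\Big(\frac{kJ}{d-k}\Big)^{1/2}\|e\|\le C\sqrt J,$$

and so $\psi(e)\le\psi(e_0)+C\sqrt J$.

Now let $g$ be Haar distributed, and let $R$ be the density of $H_JZ+ge_0$ with respect to the law of $H_JZ$. The function $e_0$ depends on $k$ variables and has no component of degree below two. Therefore $\langle e_0,ge_0\rangle\le s^2\sum_{i,j\le k}g_{ij}^2$. By Hölder's inequality,

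$$\mathrm ER^2=\mathrm E\exp\langle e_0,ge_0\rangle\le\mathrm E\exp(d\,g_{11}^2/4)\le\sqrt2.$$

The last step holds because the even moments of $\sqrt d\,g_{11}$ are at most those of a standard normal variable. The Gaussian Poincaré inequality gives $\operatorname{Var}w_J\le1$. By invariance,

$$\psi(e_0)-\psi(0)=\operatorname{Cov}(w_J,R)\le2^{1/4}.$$

This proves (14).

*Step 3: conditioning.* Let $X,X'$ be independent isonormal processes, and put

$$X_\rho=\rho X+\sqrt{1-\rho^2}X',\qquad \rho=\min\Big\{\frac12,\frac s{2\mathrm ES}\Big\}\ge\frac c{\sqrt{\log d}} .$$

Equip $O(d)\times\mathcal F$ with the product of Haar measure and a probability measure of full support on $\mathcal F$. Fix an integer $n\ge J$. Given $X$, and independently of $X'$, draw $(g,f)$ with density proportional to $\exp\{nX(H_ngf)\}$. Put $\tilde u=gf$.

Given $(g,f)$, the density of $H_nX$ with respect to the standard normal law is proportional to

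$$\exp\Big\{n\langle x,gf\rangle-\log\int e^{n\langle x,g'f'\rangle}\,\mathrm dg'\,\mathrm df'\Big\}.$$

This function is log-concave and invariant under $gO(d-k)g^{-1}$. Hence $b=\mathrm E(H_JX\mid g,f)$ belongs to $g\mathcal E$, and consequently $\|b\|\le\mathrm E\{S(X)\mid g,f\}$. Hargé's inequality gives

$$\mathrm E\{w_J(X_\rho+\tfrac s2\tilde u)\mid g,f\}\le\psi(\rho b+\tfrac s2H_J\tilde u).$$

The argument of $\psi$ lies in $g\mathcal E$, and its norm exceeds $s$ by at most $(\|b\|-\mathrm ES)_+$. The mean of this excess is at most $\mathrm E(S-\mathrm ES)_+\le1$. By (14),

$$\mathrm Ew_J(X_\rho+\tfrac s2\tilde u)\le\mathrm Ew+C\sqrt J .$$

Evaluating the maximand at $u(X_\rho)$ gives the opposite bound

$$\mathrm Ew_J(X_\rho+\tfrac s2\tilde u)\ge\mathrm Ew-\delta_J+\tfrac s2\{\mathrm E\langle\tilde u,u(X_\rho)\rangle-C/J\}.$$

Combining the two bounds with (13), we obtain, uniformly in $n$,

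$$\mathrm E\langle\tilde u,u(X_\rho)\rangle\le C\Big(\sqrt{\frac{\log J}J}+\sqrt{\frac Jd}\Big)\le d^{-c}.$$

*Step 4: passage to correlation $1/2$.* Keep $d$ fixed and let $n\to\infty$. The truncation error $\delta_n$ tends to zero, the reference measure has full support, and $X$ has a unique maximizer on the compact set $\mathcal U$. Therefore $\tilde u\to u(X)$ in probability, and

$$\phi(\rho):=\mathrm E\langle u(X),u(X_\rho)\rangle\le d^{-c}.$$

As a function of the correlation, $\phi$ is a power series with nonnegative coefficients that sum to one. Thus (9) applies, and

$$\phi(1/2)\le\phi(\rho)^{\log2/\log(1/\rho)}\le d^{-c/\log\log d}. \qquad\square$$

Now consider the network

$$y=\beta_0+\beta^\top z+\sum_{i=1}^kc_i\,\sigma(w_i^\top z+b_i)+\varepsilon, \tag{15}$$

where $z\sim N(0,I_d)$ and $\varepsilon\sim N(0,1)$ are independent. The parameters satisfy $|c_i|,|b_i|,|w_i|\le L$, with $|w_i|$ the Euclidean norm, and $(\beta_0,\beta)$ ranges over a closed ball. The activation $\sigma$ is a nonconstant real entire function satisfying $|\sigma(t+\mathrm iv)|\le Ce^{Cv^2}$ for real $t,v$. The error function is the standard example.

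**Theorem 7.** *Fix $k$, $L$ and $\sigma$ in (15). Suppose that the true regression function is affine, with coefficients in the interior of their range. For all large $d$,*

$$A\ge d+1+c_0kd,\qquad d+1\le B\le d+1+d^{\,1-c/\log\log d}.$$

*Here $c_0>0$ is an absolute constant, and $c>0$ depends only on $k$, $L$ and $\sigma$.*

The value $d+1$ is the limit of $2NR_N$ for linear regression without hidden units. The bagged network thus attains, to leading order in $d$, the risk of the MLE that knows the units are unnecessary. The unbagged network is worse by a factor at least proportional to its width.

**Proof.** The growth condition on $\sigma$ and Cauchy's estimate for $\sigma'$ show that (15) is analytic for every norm in (3). The Assumption therefore holds.

Let $\mathcal C'$ be the closure of the set of components, orthogonal to the affine functions, of the sums $\sum_ic_i\sigma(w_i^\top z+b_i)$. Here the $c_i$ are unrestricted and $|w_i|,|b_i|\le L$. Every rescaled deviation from the truth is an affine function plus a member of $\mathcal C'$. Conversely, small multiples of any affine function and of any such sum can be added to the truth within the model. Hence $\mathcal C$ is the orthogonal sum of the affine functions and $\mathcal C'$. The first summand contributes $d+1$ to both $A$ and $B$.

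Let $\mathcal F$ be the set of unit vectors of $\mathcal C'$ in the case $d=k$. Applying (2) to the nonaffine component of the network shows that $\mathcal F=\{\tilde F_\omega/\|\tilde F_\omega\|:\omega\in\Omega\}$. This is a Lipschitz image of finitely many cubes, and it is bounded in the norm (3). It therefore satisfies the hypotheses of Lemma 6. For $d\ge k$, the vectors $w_i$ lie in a $k$-dimensional subspace, so the unit vectors of $\mathcal C'$ form exactly the set $\mathcal U$ of that lemma.

Since $\mathcal U$ is symmetric, the $\mathcal C'$-component of $\Pi(Z)$ is $w(Z)u(Z)$. Its mean squared distance from $(\mathrm Ew)u(Z)$ is $\operatorname{Var}w\le1$. By (8) and the triangle inequality,

$$0\le B-(d+1)\le2\big\{\phi(1/2)^{1/2}\,\mathrm Ew+1\big\}^2,$$

where $\phi(1/2)$ is the expected inner product in Lemma 6. That lemma gives the bound on $B$.

For the bound on $A$, let $f_1$ be the normalized nonaffine component of $t\mapsto\sigma(Lt)$. For a matrix $V$ with orthonormal rows $v_1,\dots,v_k$, the function $u_V=k^{-1/2}\sum_if_1(v_i^\top z)$ belongs to $\mathcal U$. Since $f_1$ has no Hermite component of degree below two, $\langle u_V,u_{V'}\rangle\le\|VV'^\top\|_{\mathrm F}^2/k$. Hence

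$$\|u_V-u_{V'}\|^2\ge\|V^\top V-V'^\top V'\|_{\mathrm F}^2/k .$$

For $d\ge2k$, there are at least $e^{k(d-k)}$ orthogonal projections of rank $k$ whose mutual Frobenius distances exceed an absolute constant times $\sqrt k$ (Pajor 1998). Sudakov's inequality now gives

$$A-(d+1)=\mathrm Ew^2\ge(\mathrm Ew)^2\ge c_0kd. \qquad\square$$

## 6. Discussion

In regular models, bootstrap prediction reproduces a second-order Bayesian correction. In singular models it acts at first order, by a different mechanism. The redundant part of the MLE fits noise in a direction that changes from one resample to the next, and averaging cancels it. In reduced rank regression the parametric bootstrap largely fails to do this, because it builds the fitted noise into the distribution from which it resamples.

Fushiki *et al.* (2005) asked how many resamples are needed. Formula (6) answers this question at first order. In a regular model, every fixed $T$ inflates the risk by the factor $1+1/T$. At a symmetric singularity, a number of resamples that does not depend on $N$ gives a strict improvement.

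Theorem 4, Theorem 7 and the comparison with Bayesian prediction concern a fixed true distribution. Their gains do not come with the unbounded local risk of a Hodges-type estimator, since Jensen's inequality gives $B(h)\le2A(h/\sqrt2)$ for every $h$. In reduced rank regression, Theorem 5 shows that bagging improves on the MLE at every fixed signal strength when $d$ is large.

Several cases are not covered. We have not let $d$ grow together with $N$. Compactness excludes models whose likelihood ratio diverges, such as normal mixtures with unbounded means. Finally, Theorem 7 requires an affine true function. Theorems 3 and 4(a) apply to every true function in (15), but the size of the gain when some hidden units are needed remains open.
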